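# Limit laws for free-knot spline estimators of a functional mean with redundant or multiple knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article derives the asymptotic distribution of the free-knot least squares estimator of a mean curve without requiring the knots to be separated or identifiable. Suppose that the mean is a spline with at most $p$ knots, of any multiplicities, that the covariance function is continuous and nondegenerate, and that the input grid becomes dense at an arbitrary rate. The normalised error then converges to the projection of a Gaussian process onto an explicit, generally non-convex cone, and we determine exactly when this limit is Gaussian. We also obtain the limit when the number of knots is chosen by generalised cross-validation. For splines of order at least three and a continuous Gaussian process, a rescaled bootstrap gives asymptotically exact confidence bands away from the multiple knots of the mean. For a fixed grid with nonsingular covariance matrix, we show that the fitted values have a limit law for every mean.

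*Key words and phrases:* Confidence bands; Functional data analysis; Generalised cross-validation; Non-identifiability; Tangent cone.

## 1 Introduction

A statistician who fits a free-knot spline to a sample of curves rarely knows how many knots the mean curve needs. If too many are used, the superfluous ones have no true position to estimate. If the mean has a sharp peak, several knots must come together to reproduce it. Both situations are common, and in both the usual theory of nonlinear regression breaks down.

Gervini (2006) introduced free-knot estimation of the mean $\mu$ of functional data, and his Theorem 1 gives consistency and asymptotic normality. That theorem keeps the grid and the number of knots fixed. It requires spline order $r\ge3$, a positive lower bound on the knot spacings, a unique optimal knot vector and, implicitly, an invertible Hessian. Uniqueness fails as soon as one knot is redundant. The spacing bound excludes means with multiple knots from the fitted class, among them Model 2 of his simulations. The theorem also does not describe the estimator used in practice, whose number of knots is chosen by generalised cross-validation (GCV).

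This article treats all of these cases for dense grids. For every spline mean we compute how many knots it costs to perturb the mean in a given direction. The limit of the estimator solves a least squares problem in which this cost replaces the number of knots (Theorem 1). Under a nondegenerate covariance, we deduce a necessary and sufficient condition for asymptotic normality. Under further regularity we obtain exact confidence bands that account for GCV selection (Theorem 2). A less explicit result covers a fixed grid and an arbitrary mean (Theorem 3).

For a single regression curve, Feder (1975a) and Mao and Zhao (2003) studied the identified case, and Feder (1975b) showed by example that normality fails when there are too many segments. Shen, Han and Han (2020) obtained sharp minimax rates for splines with knots at the design points, but not limit laws. For functional data there is a well-developed theory of confidence bands based on linear smoothers; see Degras (2011), Cao, Yang and Todem (2012), Berger, Hermann and Holzmann (2023) and Cai and Hu (2024). That theory allows general Hölder-smooth means, but does not cover least squares estimation of the knots.

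Projections onto tangent cones are the classical limits at singular points of finite-dimensional models (Chernoff, 1954; Geyer, 1994; Drton, 2009). The shape of our cone when no knot is redundant, with a multiplicity raised by at most two and a sign restriction, is familiar in approximation theory; see Braess (1986) for $\gamma$-polynomials and Cromme (1982) for exponential sums and splines. What we add is the exact cost with any number of redundant knots and any multiplicities, its validity along arbitrarily slowly refined grids, and the resulting distribution theory. We are not aware of earlier versions of these results.

Section 2 defines the estimators and the cost. Section 3 states the results, and Section 4 works them out for cubic splines. All proofs are in the Appendix.

## 2 Free-knot splines and their perturbations

### 2.1 Model and estimators

We observe
$$x_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}$$
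where $0\le t_1<\dots<t_m\le1$. Except in Section 3.3, we assume the following.

**(A1)** The $X_i$ are i.i.d. measurable processes with mean $\mu$ and continuous covariance function $\rho$. The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2<\infty$, and are independent of the curves.

**(A2)** $m=m_n\to\infty$. There is a probability density $\omega$ on $[0,1]$, bounded and bounded away from zero, such that $t_j$ lies in the closure of $I_j$, where $I_1,\dots,I_m$ are consecutive intervals of $\omega$-mass $1/m$.

Norms and inner products are those of $L^2=L^2(\omega\,dt)$. A vector in $\mathbb R^m$ is identified with the corresponding step function on the $I_j$. For a function $f$, let $f^\circ$ be the step function with values $f(t_j)$, so that $\|f^\circ\|^2=m^{-1}\sum_jf(t_j)^2$. Let $G$ be a centred Gaussian element of $L^2$ with covariance $\rho$. We call $\rho$ *nondegenerate* if its covariance operator is injective, as it is for Brownian motion.

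Fix an order $r\ge1$. Let $\mathcal P$ be the space of piecewise polynomials of degree less than $r$ with finitely many pieces, taken right-continuous on $[0,1)$ and continuous at 1. For $f\in\mathcal P$ and $\tau\in(0,1)$, define the normalised jumps
$$M_i(f,\tau)=\frac{(-1)^i\,i!}{(r-1)!}\{f^{(r-1-i)}(\tau+)-f^{(r-1-i)}(\tau-)\},\qquad 0\le i<r,$$
and put $M_i=0$ for $i\ge r$. The *multiplicity* $k_\tau(f)$ is the least $k\ge0$ such that $M_i(f,\tau)=0$ for all $i\ge k$. A simple knot has multiplicity 1, and a discontinuity has multiplicity $r$. Let
$$N(f)=\sum_\tau k_\tau(f),\qquad \mathcal S_p=\{f\in\mathcal P:N(f)\le p\}.$$

Fix $p$ and $\lambda\ge0$. We consider any measurable estimator $\hat\mu\in\mathcal S_p$ such that
$$n\|\bar{\mathbf x}-\hat\mu^\circ\|^2+\lambda N(\hat\mu)\le\inf_{s\in\mathcal S_p}\{n\|\bar{\mathbf x}-s^\circ\|^2+\lambda N(s)\}+o_P(1).\tag{2}$$
The case $\lambda=0$ is least squares with $p$ unrestricted knots. Allowing multiple knots does not change the infimum, because every element of $\mathcal S_p$ is a pointwise limit of splines with $p$ distinct knots. Condition (2) concerns global near-minimisers, and we make no claim about local search algorithms.

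The GCV estimator is also covered. For $0\le q\le p$, let $\hat\mu_q$ minimise $\|\bar{\mathbf x}-s^\circ\|^2$ over $\mathcal S_q$ to within $n^{-2}$. Let $\hat q$ minimise Gervini's criterion
$$\mathrm{GCV}(q)=\frac{n^{-1}\sum_i\|\mathbf x_i-\hat\mu_q^\circ\|^2}{\{1-(2q+r)/n\}^2}.$$

**Proposition 1** *Under (A1) and (A2), if $\mu\in\mathcal S_p$, then $\hat\mu_{\hat q}$ satisfies (2) with $\lambda=4v$, where $v=\int\rho(t,t)\omega(t)\,dt+\sigma^2$. Moreover, $\hat v=n^{-1}\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2$ converges to $v$ in probability.*

### 2.2 The knot cost of a perturbation

Let $\mu\in\mathcal S_p$ and $p_0=N(\mu)$. Given $h\in\mathcal P$ and $\tau\in(0,1)$, write $k=k_\tau(\mu)$ and $l=k_\tau(h)$, and define
$$c_\tau(h)=\begin{cases}
l,&k=0,\\
\max(1,l-1),&k=1,\\
k+1,&k\ge2,\ l=k+2,\ M_{k+1}(h,\tau)M_{k-1}(\mu,\tau)<0,\\
\max(k,l-2),&\text{otherwise.}
\end{cases}\tag{3}$$
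Put $c(h)=\sum_\tau c_\tau(h)$. Lemmas 2 and 3 show that $c(h)$ is the least number of knots with which one can realise $\mu+ah+o(a)$ as $a\downarrow0$. Thus
$$\mathcal T_p=\{h\in\mathcal P:c(h)\le p\}$$
is the tangent cone of $\mathcal S_p$ at $\mu$. Note that $\mathcal T_p\subset\mathcal S_{2p}$ and that $\mathcal T_{p_0-1}$ is empty.

The cone $\mathcal T_{p_0}$ is closed, convex and finite-dimensional. Its elements have knots only where $\mu$ does. A simple knot may be doubled, and a knot of multiplicity $k\ge2$ may be raised to multiplicity $\min(k+2,r)$, subject to $M_{k+1}(h,\tau)M_{k-1}(\mu,\tau)\ge0$.

For $g\in L^2$, the limiting version of (2) is
$$\mathcal H(g)=\operatorname*{argmin}_{h\in\mathcal T_p}\{\|g-h\|^2+\lambda c(h)\}.\tag{4}$$
This set is nonempty and compact, as shown after Lemma 5.

## 3 Asymptotics and inference

### 3.1 The limit law

Let $H_n=\sqrt n(\hat\mu-\mu)$. Weak convergence in the space $\ell^\infty(K)$ of bounded functions on $K$ is understood as in van der Vaart (1998, Chapter 18).

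**Theorem 1** *Assume (A1), (A2) and $\mu\in\mathcal S_p$, and let $\hat\mu$ satisfy (2).*

*1. For every closed $C\subset L^2$,*
$$\limsup_nP(H_n^\circ\in C)\le P\{\mathcal H(G)\cap C\ne\emptyset\}.$$
*In particular, if $\mathcal H(G)$ is almost surely a single point $H$, then $H_n^\circ\xrightarrow{D}H$ in $L^2$. This uniqueness holds whenever $\rho$ is nondegenerate or $p=p_0$.*

*2. Suppose that $\rho$ is nondegenerate, or that $p=p_0$, or that $\lambda>0$ and $H$ is almost surely unique. Then the knots converge as random measures on $[0,1]$:*
$$\sum_\tau k_\tau(\hat\mu)\,\delta_\tau\xrightarrow{D}\sum_\tau c_\tau(H)\,\delta_\tau.$$
*If also $r\ge3$ and $G$ has continuous paths, then $H_n\xrightarrow{D}H$ in $\ell^\infty(K)$ for every compact $K\subset[0,1]$ containing no multiple knot of $\mu$.*

*3. Suppose that $\rho$ is nondegenerate and $\lambda=0$. Then $H$ is Gaussian if and only if $p=p_0$ and every knot of $\mu$ has multiplicity $1$, $r-1$ or $r$.*

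The theorem needs only second moments and no relation between $m$ and $n$. If $\mu$ has exactly $p$ simple knots, $\mathcal T_p$ is spanned by the derivatives of the spline with respect to its coefficients and knots. Then $H$ is the orthogonal projection of $G$ onto that space, which is the dense-grid form of Gervini's sandwich formula. The next result describes two effects outside this regular case.

**Corollary 1** *In the setting of Theorem 1, let $\rho$ be nondegenerate.*

*1. If $p>p_0$, then $P\{N(\hat\mu)>p_0\}$ has a positive limit. This applies in particular to the GCV estimator.*

*2. If $p=p_0$ and $\tau$ is a knot of $\mu$ of multiplicity $2\le k\le r-2$, then the $k$ estimated knots nearest to $\tau$ satisfy*
$$\sqrt n\sum_{i=1}^k(\hat\tau_i-\tau)^2\xrightarrow{D}\frac{2M_{k+1}(H,\tau)}{M_{k-1}(\mu,\tau)},$$
*and the limit is positive with positive probability.*

So GCV retains redundant knots even in large samples, and a knot of intermediate multiplicity splits on the scale $n^{-1/4}$.

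### 3.2 Confidence bands

The law of $H$ depends on the unknown knots, multiplicities and signs. We avoid estimating these by using the rescaling idea of Dümbgen (1993); see also Hong and Li (2018).

Choose $a_n\to0$ with $\sqrt n\,a_n\to\infty$. Let $\hat\lambda$ converge to $\lambda$ in probability; one may take $\hat\lambda=0$ for least squares and $\hat\lambda=4\hat v$ for GCV. Proceed as follows.

1. Draw independent standard normal $\zeta_1,\dots,\zeta_n$, and form $\mathbf y^*=\hat\mu^\circ+a_nn^{-1/2}\sum_i\zeta_i(\mathbf x_i-\bar{\mathbf x})$.
2. By a measurable rule, find $\hat\mu^*$ minimising $a_n^{-2}\|\mathbf y^*-s^\circ\|^2+\hat\lambda N(s)$ over $\mathcal S_p$ to within $1/n$.
3. Let $w_\alpha^*$ be the $(1-\alpha)$-quantile, given the data, of $W^*=a_n^{-1}\sup_K|\hat\mu^*-\hat\mu|$.

**Theorem 2** *In the setting of Theorem 1, suppose that $r\ge3$, $\rho$ is nondegenerate and $G$ has continuous paths. Let $K\subset[0,1]$ be a nonempty compact set containing no multiple knot of $\mu$. Then, for every $\alpha\in(0,1)$,*
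$$P\{|\hat\mu(t)-\mu(t)|\le w_\alpha^*/\sqrt n\ \text{ for all }t\in K\}\longrightarrow1-\alpha.$$

A one-point set $K$ gives a pointwise interval. If the knots of $\mu$ are simple, one may take $K=[0,1]$, however many of the fitted knots are redundant. The coverage statement holds for each fixed $\mu\in\mathcal S_p$; we do not claim uniformity in $\mu$.

### 3.3 A fixed grid and an arbitrary mean

Now let $m$ be fixed. Let the $\mathbf x_i$ be i.i.d. with arbitrary mean $\boldsymbol\mu\in\mathbb R^m$ and nonsingular covariance matrix $\Sigma$, and let $\mathbf Z\sim\mathcal N(0,\Sigma)$. Let $V$ be the closure of $\{(s(t_j))_{j\le m}:s\in\mathcal S_p\}$. Write $\pi(\mathbf y)$ for the lexicographically first point of $V$ nearest to $\mathbf y$, and put $\hat{\boldsymbol\mu}=\pi(\bar{\mathbf x})$. Let $V_0$ be the set of all points of $V$ nearest to $\boldsymbol\mu$.

**Theorem 3** *Under the assumptions of the preceding paragraph:*

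*1. $\hat{\boldsymbol\mu}\xrightarrow{D}\operatorname{argmax}_{\mathbf v\in V_0}\mathbf Z^\top\mathbf v$. The maximiser is almost surely unique, and it is non-random if and only if $V_0$ is a single point.*

*2. If $V_0=\{\mathbf v_0\}$, there are a rational $\gamma\in(0,1]$ and a semi-algebraic map $\psi$ such that*
$$n^{\gamma/2}(\hat{\boldsymbol\mu}-\mathbf v_0)\xrightarrow{D}\psi(\mathbf Z),\qquad P\{\psi(\mathbf Z)\ne0\}>0.$$
*If $\boldsymbol\mu\in V$, then $\gamma=1$.*

This result follows the semi-algebraic viewpoint of Drton (2009). It needs no separation, identifiability or Hessian condition, but it does not give $\psi$ explicitly.

The proof of part 1 works for any nonempty closed $V$ and any rule for breaking ties. It therefore qualifies the remark after Theorem 1 of Gervini (2006): when two different fitted vectors are optimal for $\boldsymbol\mu$, no rule for choosing among the sample minimisers makes the estimator converge to one of them.

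## 4 Example: cubic splines

Let $r=4$ and $\lambda=0$, and let $\rho$ be nondegenerate.

*A redundant knot.* The mean in Gervini's Model 1 has simple knots at 0.4 and 0.6. For $p=2$, the limit is the projection of $G$ onto the cubic splines with double knots at these points. For $p=3$, one further knot may be placed anywhere, including on top of a double knot. Its position is optimised for each realisation of $G$, and the limit is not Gaussian.

*A peak.* The mean in his Model 2 has a simple knot at 0.4 and a triple knot at 0.6. For $p=4$, the cone is the space of cubic splines with a double knot at 0.4 and a quadruple knot at 0.6. The limit is Gaussian, but it has 10 degrees of freedom rather than $2p+r=12$. It is almost surely discontinuous at the peak, although $\mu$ is continuous.

*A double knot.* Let $\mu(t)=(t-\tau)_+^2$ and $p=2$. Then $\mathcal T_2$ consists of the piecewise cubics with breakpoint $\tau$ whose jump at $\tau$ is nonnegative. The sign restriction is visible in the identity
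$$\frac{(t-\tau+\delta)_+^3-(t-\tau-\delta)_+^3}{6\delta}=(t-\tau)^2+\frac{\delta^2}3,\qquad t\ge\tau+\delta.$$
Let $J$ be the jump of the unrestricted projection of $G$ onto the piecewise cubics with breakpoint $\tau$. It is a centred normal variable, and the jump of $H$ is $\max(J,0)$. By Corollary 1,
$$\sqrt n\{(\hat\tau_1-\tau)^2+(\hat\tau_2-\tau)^2\}\xrightarrow{D}6\max(J,0).$$

## A Appendix: Proofs

### A.1 Local geometry

For $f\in\mathcal P$, the *functional of $f$ at $\tau$* is
$$\varphi\mapsto\sum_iM_i(f,\tau)\varphi^{(i)}(\tau)/i!.$$
For a finite sum $\Lambda$ of such functionals, put $S\Lambda(t)=\Lambda\{(t-\cdot)_+^{r-1}\}$, with $u_+^0=1\{u\ge0\}$. The truncated power representation says that $f$ is its first polynomial piece plus $S\Lambda$, where $\Lambda$ is the sum of all its functionals.

We say that $\Lambda$ is *carried by* a list $(z_1,\dots,z_L)$ if it is a combination of the evaluations $\varphi^{(i)}(y)$ with $i$ less than the number of occurrences of $y$ in the list. Such a functional annihilates every polynomial multiple of $\prod_j(z-z_j)$. By Hermite interpolation, its first $L$ *moments* $\Lambda\{(z-\tau)^i\}$, $0\le i<L$, determine it and can be prescribed freely. When working near one point $\tau$, we translate so that $\tau=0$.

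**Lemma 1** *Let $L\le r$. Let $\Lambda_n$ be carried by $L$ points tending to 0, and let $\Lambda$ be carried by $L$ copies of 0. If the first $L$ moments of $\Lambda_n$ converge to those of $\Lambda$, then, on any bounded interval, $S\Lambda_n$ is uniformly bounded and converges to $S\Lambda$ uniformly outside each neighbourhood of 0. If $L<r$, the convergence is uniform on the whole interval.*

**Proof:** Let $z_1,\dots,z_L$ carry $\Lambda_n$. Newton's interpolation formula and the Hermite–Genocchi formula for divided differences give
$$S\Lambda_n(t)=\sum_{i=0}^{L-1}\Lambda_n\Big\{\prod_{j\le i}(z-z_j)\Big\}(-1)^i\binom{r-1}{i}\,\mathrm E(t-U_i)_+^{r-1-i},$$
where $U_i$ is a random convex combination of $z_1,\dots,z_{i+1}$. The first factor tends to $\Lambda(z^i)$, and $|U_i|\le\max_j|z_j|\to0$. All exponents are nonnegative, and they are positive if $L<r$. ■

The next lemma is the central step. It combines the annihilating polynomial of Prony's method (see Goldman, Salman and Yomdin, 2018) with the fact that knots are real.

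**Lemma 2** *Let $a_n>0$ tend to 0, and let $s_n=\mu+a_nf_n$ with $f_n\in\mathcal P$. Suppose that exactly $\nu$ knots $z_1,\dots,z_\nu$ of $s_n$, counted with multiplicity, tend to $\tau\in(0,1)$, and that the others stay away from $\tau$. Suppose that the two polynomial pieces of $f_n$ flanking the cluster $\{\tau,z_1,\dots,z_\nu\}$ converge to the pieces of $h\in\mathcal P$ flanking $\tau$. Then $\nu\ge c_\tau(h)$. If $\nu=k=k_\tau(\mu)$ and $2\le k\le r-2$, then*
$$a_n^{-1}\sum_{i=1}^k(z_i-\tau)^2\longrightarrow\frac{2M_{k+1}(h,\tau)}{M_{k-1}(\mu,\tau)}.\tag{5}$$

**Proof:** Put $\tau=0$, $k=k_0(\mu)$, $l=k_0(h)$ and $M_i=M_i(h,0)$. Let $A$ be the functional of $\mu$ at 0, with moments $A_i$. Thus $A_i=0$ for $i\ge k$, and $A_{k-1}\ne0$ if $k\ge1$.

Let $\Lambda_n$ be the sum of the functionals of $f_n$ in the cluster. The difference of the flanking pieces is $\Lambda_n\{(t-\cdot)^{r-1}\}$, so $\Lambda_n(z^i)\to M_i$ for $i<r$. The functional $A+a_n\Lambda_n$ is carried by the roots of
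$$Q(z)=\prod_{i=1}^\nu(z-z_i)=\sum_jq_jz^j,$$
and $Q\to z^\nu$. Hence
$$u_i:=A(z^iQ)=-a_n\{M_{\nu+i}+o(1)\},\qquad 0\le i\le r-1-\nu.\tag{6}$$

If $\nu<k$, then $u_{k-1-\nu}\to A_{k-1}\ne0$, contradicting (6). So $\nu\ge k$. Since $u_i=0$ for $i\ge k$, (6) also gives $l\le\nu+k$. This proves the lemma for $k\le1$. If $k\ge2$ and $\nu\ge r-1$, then $c_0(h)\le\max(k,l-1)\le\nu$. It remains to treat $2\le k\le\nu\le r-2$.

Let $\delta=\max_i|z_i|$, which tends to 0. If $q_0\ne0$, then, because the roots are real,
$$\frac{q_1^2-2q_0q_2}{q_0^2}=\sum_iz_i^{-2}\ge\delta^{-2}.$$
It follows that $|q_0|\le\delta|q_1|+2\delta^2|q_2|$, which is also true if $q_0=0$. By Rolle's theorem the same argument applies to the derivatives of $Q$, and gives
$$|q_j|\le C\delta(|q_{j+1}|+|q_{j+2}|),\qquad0\le j\le\nu-2.$$
Put $b=|q_{k-1}|+|q_{k-2}|$. Downward induction gives $q_j=O(\delta b)$ for $j\le k-3$. Since $u_i=\sum_{j\le k-1-i}A_{i+j}q_j$, we obtain
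$$\begin{aligned}
u_0&=A_{k-1}q_{k-1}+A_{k-2}q_{k-2}+O(\delta b),\\
u_1&=A_{k-1}q_{k-2}+O(\delta b),\\
u_i&=O(\delta b)\qquad(i\ge2).
\end{aligned}$$
By (6), $u_0$ and $u_1$ are $O(a_n)$, so $b=O(a_n)$. Then $u_i=o(a_n)$ for $i\ge2$, and (6) gives $l\le\nu+2$. Thus $\nu\ge\max(k,l-2)$.

Finally, if $\nu=k$, then
$$\sum_iz_i^2=q_{k-1}^2-2q_{k-2}=2a_nM_{k+1}/A_{k-1}+o(a_n).$$
This proves (5) and forces $M_{k+1}A_{k-1}\ge0$. In the third case of (3) we must therefore have $\nu\ge k+1$. ■

**Lemma 3** *Assume (A2), and let $a_n>0$ tend to 0. For each $h\in\mathcal P$ there are $f_n\in\mathcal P$ such that $\|f_n^\circ-h\|\to0$ and $N(\mu+a_nf_n)\le c(h)$.*

**Proof:** At a knot $\tau=0$ of $\mu$ we keep the notation $k,l,A,A_i,M_i$.

*Step 1.* Suppose that $c_\tau(h)=k_\tau(\mu)$ at every knot of $\mu$. Where $l\le k$, no modification of $h$ is needed. Otherwise $l=k+d$ with $1\le d\le\min(k,2)$. Define $Q=z^k+\sum_{j=k-d}^{k-1}q_jz^j$ by
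$$A(z^iQ)=-a_nM_{k+i},\qquad0\le i<d.$$
This system is triangular with diagonal entries $A_{k-1}$, so it has a solution with $q_j=O(a_n)$. The roots of $Q$ tend to 0. They are real: this is clear for $d=1$, and for $d=2$ we have $q_{k-2}=-a_nM_{k+1}/A_{k-1}<0$.

Let $B_n$ be carried by these $k$ roots, with moments $A_i+a_nM_i$ for $i<k$. Then $\Lambda_n=(B_n-A)/a_n$ is carried by the $l\le r$ roots of $z^dQ$. It satisfies $\Lambda_n(z^i)=M_i$ for $i<k$ and $\Lambda_n(z^iQ)=M_{k+i}$ for $i<d$. Its first $l$ moments therefore tend to $M_0,\dots,M_{l-1}$.

Form $f_n$ by replacing the functional of $h$ by $\Lambda_n$ at each such knot. Then $N(\mu+a_nf_n)\le c(h)$. By Lemma 1, $f_n$ is uniformly bounded and tends to $h$ uniformly outside any neighbourhood of the knots of $\mu$. Hence $\|f_n^\circ-h\|\to0$.

*Step 2.* By a diagonal argument, it suffices to approximate a general $h$ in $L^2$ by functions $h'$ covered by Step 1, with $c(h')\le c(h)$.

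Suppose that $c_0(h)=k+j$, with $j\ge1$, at a knot of $\mu$. By (3), either $l-j=k+1$, or $k\ge2$ and $l-j=k+2$. Take distinct small nonzero $z_1,\dots,z_j$. Replace the functional of $h$ at 0 by the one with the same first $l$ moments that is carried by these points and $l-j$ copies of 0. By Lemma 1, the resulting $h'$ tends to $h$ in $L^2$ as the $z_i$ tend to 0.

If $l-j=k+1$, then $c_0(h')=k$. If $l-j=k+2$, apply the new functional to $z^{k+1}\prod_i(z-z_i)$, which has degree $l-1$. This gives
$$M_{k+1}(h',0)\prod_{i=1}^j(-z_i)=M_{l-1}+o(1).$$
Since $M_{l-1}\ne0$, we can choose the sign of $z_1$ so that $M_{k+1}(h',0)A_{k-1}>0$. Again $c_0(h')=k$. The new simple knots cost at most $j$ in total. Doing this at each such knot completes the proof. ■

### A.2 Discretisation and minimisation

For a block $B$ of consecutive indices and a polynomial $P$ of degree less than $r$,
$$\max_{j\in B}P(t_j)^2\le\frac C{|B|}\sum_{j\in B}P(t_j)^2,\tag{7}$$
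where $C$ depends only on $r$ and $\omega$. Indeed, by Markov's inequality for polynomials, $|P|$ is at least half its supremum over $\bigcup_{j\in B}I_j$ on a subinterval of fixed relative length. Once $|B|$ exceeds a constant, this subinterval contains a fixed proportion of the grid points. For such blocks (7) holds even with the supremum on the left. For smaller blocks (7) is trivial.

For $e\in\mathbb R^m$, let $|e|_*=\sup\{\langle e,f^\circ\rangle:f\in\mathcal S_{2p},\ \|f^\circ\|\le1\}$.

**Lemma 4** *Let $\xi_j=n^{-1/2}\sum_i\varepsilon_{ij}$, or $\xi_j=n^{-1/2}\sum_i\zeta_i\varepsilon_{ij}$. Then $|\xi|_*\to0$ in probability.*

**Proof:** Let $\Xi=\max_B|\sum_{j\in B}\xi_j|/\sqrt{m|B|}$, the maximum being over all blocks. The total variation of $(P(t_j))_{j\in B}$ is at most a constant times its largest absolute value. Summation by parts and (7) therefore give
$$\Big|\sum_{j\in B}\xi_jP(t_j)\Big|\le C\sqrt m\,\Xi\Big\{\sum_{j\in B}P(t_j)^2\Big\}^{1/2}.$$
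Adding over at most $2p+1$ pieces yields $|\xi|_*\le C\Xi$.

In both cases the $\xi_j$ are identically distributed martingale differences with variance $\sigma^2$. By the central limit theorem and the constancy of the variance, their squares are uniformly integrable over $n$. Hence $\max_j|\xi_j|/\sqrt m\to0$ in probability. For fixed $L$, the blocks with $|B|<2^L$ thus contribute $o_P(1)$ to $\Xi$.

Each block with $2^i\le|B|<2^{i+1}$ lies in one of at most $m/2^i$ windows of length at most $2^{i+2}$. By Doob's inequality in each window, the contribution of these blocks to $\Xi^2$ has expectation at most $C\sigma^22^{-i}$. Sum over $i\ge L$ and let $L\to\infty$. ■

Fix positive $a_n\to0$. For $g\in L^2$ and $\eta\ge0$, let $\mathcal A_n(g,\eta)$ be the set of $f$ that, for some $e$ with $|e|_*\le\eta$, minimise
$$F_n(f)=\|f^\circ\|^2-2\langle g+e,f^\circ\rangle+\lambda N(\mu+a_nf)$$
to within $\eta$, subject to $\mu+a_nf\in\mathcal S_p$.

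**Lemma 5** *Suppose that $g_n\to g$, $\eta_n\to0$ and $f_n\in\mathcal A_n(g_n,\eta_n)$ along a sequence of indices. Put $s_n=\mu+a_nf_n$. There are $h\in\mathcal H(g)$ and a subsequence along which the following hold.*

*(a) $f_n^\circ\to h$ in $L^2$, and the hypotheses of Lemma 2 hold at every $\tau\in(0,1)$.*

*(b) If $\lambda>0$ or $g\notin\mathcal T_{p-1}$, exactly $c_\tau(h)$ knots of $s_n$ tend to each $\tau\in(0,1)$, and none tends to 0 or 1.*

*(c) If $r\ge3$ and $g$ is continuous, every element of $\mathcal H(g)$ is continuous except possibly at multiple knots of $\mu$. If the condition in (b) also holds, then $f_n\to h$ uniformly on compact sets avoiding those knots.*

**Proof:** (a) Since $f_n\in\mathcal S_{2p}$, comparison with $f=0$ shows that $\|f_n^\circ\|$ is bounded. Pass to a subsequence along which $N(s_n)$ is constant and the knots converge. Their limits and the knots of $\mu$ divide $[0,1]$ into finitely many intervals. On compact subsets of the interior of each, $f_n$ is eventually a single polynomial, whose coefficients are bounded by the supremum form of (7).

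Along a further subsequence these polynomials converge and define $h\in\mathcal P$. Then $f_n^\circ\to h$ almost everywhere, and hence weakly in $L^2$. Lemma 2 gives $c(h)\le N(s_n)\le p$.

Let $F(h)=\|h\|^2-2\langle g,h\rangle+\lambda c(h)$. Weak lower semicontinuity of the norm and Lemma 3 give, for every $h'\in\mathcal T_p$,
$$F(h)\le\liminf F_n(f_n)\le\limsup F_n(f_n)\le F(h').$$
Thus $h\in\mathcal H(g)$. Taking $h'=h$ shows that $\|f_n^\circ\|\to\|h\|$ and $\lambda N(s_n)\to\lambda c(h)$. In particular, the convergence is strong.

(b) By Lemma 2 it suffices to show that $N(s_n)=c(h)$. For $\lambda>0$ this has just been proved. Let $\lambda=0$, and suppose that $c(h)<p$. Then $h+b(\cdot-u)_+^{r-1}\in\mathcal T_p$ for all real $b$ and all but finitely many $u\in(0,1)$. So $g-h$ is orthogonal to these truncated powers, whose span is dense in $L^2$. Hence $g=h\in\mathcal T_{p-1}$, which was excluded. Therefore $c(h)=p=N(s_n)$.

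(c) The first assertion is an analogue of a theorem of Chui, Smith and Ward (1977). Suppose that $h\in\mathcal H(g)$ has a jump $J\ne0$ at $\tau$, where $k_\tau(\mu)\le1$. By symmetry, assume that $|g(\tau)-h(\tau-)|\le|g(\tau)-h(\tau+)|$. Subtract
$$J\{1-(t-\tau)/\delta\}^{r-1}1\{\tau\le t<\tau+\delta\}$$
from $h$. This removes the jump and so, since $r\ge3$, lowers $c_\tau$ by at least one. It adds one simple knot, so $c$ does not increase.

Up to a uniform $o(1)$ as $\delta\to0$, the new value at $\tau+\delta u$, $0<u<1$, is $h(\tau+)-J(1-u)^{r-1}$. This lies strictly between $h(\tau-)$ and $h(\tau+)$, so it is strictly closer to $g(\tau)$ than $h(\tau+)$ is. For small $\delta$, the loss $\|g-h\|^2$ thus falls by at least a positive multiple of $\delta$, a contradiction.

Now assume the condition in (b), and let $k=k_\tau(\mu)\le1$. Near $\tau$, the functional of $f_n$ is carried by $L=c_\tau(h)+k$ points. We have $L=k_\tau(h)$ if $k=0$, and $L=\max\{2,k_\tau(h)\}$ if $k=1$. Since $h$ is continuous at $\tau$, $L<r$. The moments converge as in Lemma 2, so Lemma 1 gives uniform convergence near $\tau$. Near 0 and 1 there are no knots. Compactness finishes the proof. ■

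Taking $g_n=g$ and $e=0$ shows that $\mathcal H(g)$ is nonempty and that $\inf F_n\to\min F$. The sequence of Lemma 3 for any $h\in\mathcal H(g)$ therefore consists of $o(1)$-minimisers. A diagonal argument and part (a) now give the following: if $g_j\to g$ and $h_j\in\mathcal H(g_j)$, then a subsequence of $h_j$ converges to a point of $\mathcal H(g)$.

Consequently $\mathcal H(g)$ is compact, $\{g:\mathcal H(g)\cap C\ne\emptyset\}$ is closed for closed $C$, and the minimiser is continuous on the set where it is unique. The existence of minimisers for $\lambda=0$ also shows that $\mathcal T_p$ is closed.

### A.3 Proofs of the main results

**Proof of Proposition 1:** Put $Y_i=X_i-\mu$. Continuity of $\rho$ gives $\mathrm E\|Y_i^\circ-Y_i\|^2\to0$. By the law of large numbers for the errors, $\|\mathbf x_i-\mu^\circ\|^2-\|Y_i\|^2-\sigma^2\to0$ in $L^1$. Also $n\|\bar{\mathbf x}-\mu^\circ\|^2$ has bounded expectation. Hence $\hat v\to v$ in probability.

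Let $R_q=n\|\bar{\mathbf x}-\hat\mu_q^\circ\|^2$. The numerator of $\mathrm{GCV}(q)$ is $\hat v+R_q/n$, so
$$n\{\mathrm{GCV}(q)-\hat v\}-2r\hat v=\{1+O(n^{-1})\}R_q+4vq+o_P(1).$$
Since $R_p=O_P(1)$, we have $R_q=O_P(1)$ both at $\hat q$ and at the minimiser of $R_q+4vq$. Thus $\hat q$ minimises $R_q+4vq$ to within $o_P(1)$. Finally, $N(\hat\mu_q)\le q$, and $R_{N(s)}\le n\|\bar{\mathbf x}-s^\circ\|^2+1/n$ for all $s\in\mathcal S_p$. This gives (2). ■

**Proof of Theorem 1:** Take $a_n=n^{-1/2}$ and $G_n=n^{-1/2}\sum_iY_i^\circ$. The central limit theorem in $L^2$ and $\mathrm E\|Y_1^\circ-Y_1\|^2\to0$ give $G_n\xrightarrow{D}G$. By (2) and Lemma 4, $H_n\in\mathcal A_n(G_n,\eta_n)$ with $\eta_n\to0$ in probability.

*Part 1.* Let $D_j$ be the closure of the set of $(g,\eta)$ such that $f^\circ\in C$ for some $n\ge j$ and some $f\in\mathcal A_n(g,\eta)$. The portmanteau theorem, followed by $j\to\infty$, gives
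$$\limsup_nP(H_n^\circ\in C)\le P\Big\{(G,0)\in\bigcap_jD_j\Big\}.\tag{8}$$
By Lemma 5(a), the event on the right implies that $\mathcal H(G)$ meets $C$.

If $p=p_0$, then $c$ is constant on the convex set $\mathcal T_p$, so the minimiser is unique. If $\rho$ is nondegenerate, let $\phi_1,\phi_2,\dots$ be an orthonormal basis of its eigenfunctions. The coordinates $\langle G,\phi_i\rangle$ are independent and have densities. The function
$$\Phi(g)=\max_{h\in\mathcal T_p}\{2\langle g,h\rangle-\|h\|^2-\lambda c(h)\}$$
is finite and convex, so its restriction to any line is differentiable outside a countable set. By Fubini's theorem it almost surely has a derivative at $G$ in every direction $\phi_i$. This derivative equals $2\langle h,\phi_i\rangle$ for each $h\in\mathcal H(G)$. All minimisers therefore coincide.

*Part 2.* We first check that the condition in Lemma 5(b) holds almost surely for $g=G$. This is clear if $\lambda>0$ or $p=p_0$.

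If $\rho$ is nondegenerate, the $\phi_i$ are continuous. Piecewise polynomials with $2p$ breakpoints are described by $d=2p+(2p+1)r$ parameters, and their first $d+1$ coordinates in the basis $(\phi_i)$ are locally Lipschitz in these parameters. These coordinate vectors form a null set in $\mathbb R^{d+1}$. Hence $P(G\in\mathcal S_{2p})=0$.

Now repeat the argument for (8), with $f^\circ$ replaced by the knot measure of $\mu+a_nf$ or by the restriction of $f$ to $K$. Parts (b) and (c) of Lemma 5 give the two conclusions.

*Part 3.* For $h\in\mathcal T_p$ we have $\|H-h\|\le2\|G-h\|$. Since $G$ has full support, the support of $H$ is $\mathcal T_p$. A Gaussian law is supported on exactly a closed affine subspace, and $0\in\mathcal T_p$. Conversely, orthogonal projection onto a subspace preserves normality. Thus $H$ is Gaussian if and only if $\mathcal T_p$ is linear.

If $p>p_0$, then $\mathcal T_p$ contains $(\cdot-u)_+^{r-1}$ for every $u\in(0,1)$ that is not a knot of $\mu$, but no sum of $p+1$ distinct such functions. If $p=p_0$ and some knot $\tau$ has $2\le k\le r-2$, it contains exactly one of $\pm(\cdot-\tau)_+^{r-k-2}$. In all remaining cases the sign restrictions in Section 2.2 are void, and $\mathcal T_p$ is linear. ■

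**Proof of Corollary 1:** By Theorem 1, $N(\hat\mu)\xrightarrow{D}c(H)$. If $p>p_0$, the open set
$$\{g:\operatorname{dist}(g,\mathcal T_{p_0})^2>\lambda+\operatorname{dist}(g,\mathcal T_{p_0+1})^2\}$$
contains a large multiple of a truncated power. So $G$ falls in it with positive probability, and then $c(H)>p_0$.

For part 2, apply the argument for (8) to the left side of (5), using Lemma 5(a) and (b). When $p=p_0$, the limit $H$ does not depend on $\lambda$ and has support $\mathcal T_{p_0}$. This cone has a nonempty relatively open subset on which the ratio is positive. ■

**Proof of Theorem 2:** Let $W=\sup_K|H|$ and $W_n=\sup_K|H_n|$. By Theorem 1, $W_n\xrightarrow{D}W$.

*Step 1: $W$ has no atoms.* By Lemma 5(c), the knots of $H$ other than those of $\mu$ have multiplicity at most $r-1$. Hence $H$ belongs to one of finitely many families
$$h_\theta(t)=P(t)+\sum_{\tau}\sum_{i=1}^{l_\tau}b_{\tau i}(t-\tau)_+^{r-i}+\sum_j\sum_{i=1}^{l_j}b_{ji}(t-u_j)_+^{r-i}.$$
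Here $\tau$ runs over the knots of $\mu$, and the integers $0\le l_\tau\le r$ and $1\le l_j\le r-1$ are fixed within a family. The parameter $\theta$ lists the coefficients of the polynomial $P$, the $b$'s and the $u_j$. It ranges over the open set $\Theta\subset\mathbb R^d$ on which the $u_j\in(0,1)$ differ from one another and from the $\tau$'s, and the last coefficient in each nonempty inner sum is nonzero.

On $\Theta$, the cost $c(h_\theta)$ is locally constant, and $\theta\mapsto h_\theta$ is continuously differentiable into $L^2$. So $H=h_\theta$ implies that
$$\Psi(\theta):=\big(\langle G-h_\theta,\partial_ih_\theta\rangle\big)_{i\le d}=0.$$
The $\partial_ih_\theta$ are linearly independent, because only the derivative in $u_j$ involves $(t-u_j)_+^{r-l_j-1}$. Thus $\Psi(\theta)$ has a normal density, bounded uniformly for $\theta$ in any compact cube $R\subset\Theta$. On $R$, the functions $h_\theta$ and $\partial_ih_\theta$ are uniformly bounded and are Lipschitz in $\theta$ as elements of $L^1$. Since $G$ is bounded, $\Psi$ is almost surely Lipschitz on $R$.

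We now use the covering argument behind Bulinskaya's lemma (see Azaïs and Wschebor, 2009). Consider a subcube of $R$ of side $\delta$. If $\Psi$ has Lipschitz constant at most $L$ and vanishes somewhere in the subcube, its norm at the centre is at most $L\sqrt d\,\delta$. This has probability at most $C(L\delta)^d$. Cover a given Lebesgue-null subset of $R$ by subcubes of arbitrarily small total volume, and then let $L\to\infty$. It follows that $\Psi$ almost surely has no zero in any given null subset of $\Theta$.

For fixed knots, $\sup_K|h_\theta|$ is a nonzero seminorm in the coefficients, so each of its level sets is null. By Fubini's theorem its level sets in $\Theta$ are null. Hence $P(W=w)=0$ for every $w$.

*Step 2: the bootstrap is consistent.* Let $\xi^*$ be the second vector in Lemma 4. We have
$$\frac{\mathbf y^*-\mu^\circ}{a_n}=n^{-1/2}\sum_i\zeta_iY_i^\circ+\xi^*+\frac{H_n^\circ}{\sqrt n\,a_n}-\Big(n^{-1/2}\sum_i\zeta_i\Big)(\bar{\mathbf x}-\mu^\circ).$$
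The last two terms are $o_P(1)$ in $L^2$. Replacing $\hat\lambda$ by $\lambda$ changes the criterion by at most $p|\hat\lambda-\lambda|$. Therefore $(\hat\mu^*-\mu)/a_n\in\mathcal A_n(G_n^*,\eta_n^*)$, where $\eta_n^*=o_P(1)$ and $G_n^*=n^{-1/2}\sum_i\zeta_iY_i+o_P(1)$.

Following Bücher and Kojadinovic (2019), take two independent sets of multipliers. By the central limit theorem, the two versions of $G_n^*$ converge jointly to independent copies of $G$. Apply the argument for (8) to the pair, and note that $\sup_K|\hat\mu-\mu|/a_n=o_P(1)$. The two versions of $W^*$ then converge jointly to independent copies of $W$.

Let $\Gamma$ be the distribution function of $W$, which is continuous by Step 1. Let $\Gamma_n^*$ be the conditional distribution function of $W^*$. We have shown that $\mathrm E\,\Gamma_n^*(w)\to\Gamma(w)$ and $\mathrm E\{\Gamma_n^*(w)^2\}\to\Gamma(w)^2$ for each $w$. By monotonicity, $\sup_w|\Gamma_n^*(w)-\Gamma(w)|\to0$ in probability. Hence $\Gamma(w_\alpha^*)\to1-\alpha$ in probability, while $\Gamma(W_n)$ is asymptotically uniform. The result follows from
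$$\{\Gamma(W_n)<\Gamma(w_\alpha^*)\}\subset\{W_n\le w_\alpha^*\}\subset\{\Gamma(W_n)\le\Gamma(w_\alpha^*)\}.\qquad■$$

**Proof of Theorem 3:** Let $\mathbf z_n\to\mathbf z$ and $\mathbf v_n=\pi(\boldsymbol\mu+n^{-1/2}\mathbf z_n)$. This sequence is bounded, and its cluster points lie in the compact set $V_0$. For $\mathbf v\in V_0$, the point $\mathbf v_n$ is at least as close as $\mathbf v$ to $\boldsymbol\mu+n^{-1/2}\mathbf z_n$, and no closer to $\boldsymbol\mu$. Expanding the squares gives $\mathbf z_n^\top\mathbf v_n\ge\mathbf z_n^\top\mathbf v$. So every cluster point maximises $\mathbf z^\top\mathbf v$ over $V_0$.

The maximiser is unique wherever the support function of $V_0$ is differentiable, hence for almost every $\mathbf z$. The central limit theorem and the extended continuous mapping theorem give the convergence in part 1. If the maximiser is almost surely $\mathbf v_0$, then $\mathbf Z^\top(\mathbf v_0-\mathbf v)\ge0$ almost surely for each $\mathbf v\in V_0$, which forces $\mathbf v=\mathbf v_0$.

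For part 2 we use the Tarski–Seidenberg theorem and three standard facts (Bochnak, Coste and Roy, 1998):

- A semi-algebraic function satisfies a nontrivial polynomial equation.
- It is continuous outside a closed null set.
- In one variable $a\downarrow0$, it is either eventually zero or asymptotic to $ca^\beta$, with $c\ne0$ and $\beta$ rational.

The set $V$ and the map $D(\mathbf z,a)=\pi(\boldsymbol\mu+a\mathbf z)-\mathbf v_0$ are semi-algebraic, and $D\to0$ as $a\downarrow0$. Since $V$ is invariant under addition of constant vectors, $\mathbf 1^\top D=a\mathbf 1^\top\mathbf z$. Thus, for almost every $\mathbf z$, the Euclidean norm satisfies $|D|\sim c(\mathbf z)a^{\beta(\mathbf z)}$, with rational $\beta(\mathbf z)\in(0,1]$.

Let $P(\mathbf z,a,|D|)=0$ be a nontrivial polynomial equation. For almost every $\mathbf z$, the polynomial $P(\mathbf z,\cdot,\cdot)$ is nonzero, so two of its monomials must have the same order in $a$. This confines $\beta(\mathbf z)$ to a finite set. Let $\gamma$ be the least value taken on a set of positive measure. Then $\psi(\mathbf z)=\lim_{a\downarrow0}a^{-\gamma}D(\mathbf z,a)$ exists almost everywhere, is semi-algebraic, and is nonzero on a set of positive measure.

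For each integer $j\ge1$, the function
$$b_j(\mathbf z)=\sup\{b\le1:|a^{-\gamma}D(\mathbf z,a)-\psi(\mathbf z)|\le1/j\ \text{ for all }0<a<b\}$$
is positive and semi-algebraic on the domain of $\psi$. Almost every $\mathbf z$ is an interior point of that domain at which $\psi$ and all the $b_j$ are continuous. At such a point, $\mathbf z_n\to\mathbf z$ implies $n^{\gamma/2}D(\mathbf z_n,n^{-1/2})\to\psi(\mathbf z)$. The extended continuous mapping theorem gives part 2. If $\boldsymbol\mu\in V$, then $|D|\le2a|\mathbf z|$, so $\gamma=1$. ■

## References

Azaïs, J.-M. and Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields.* Hoboken: Wiley.

Berger, M., Hermann, P. and Holzmann, H. (2023) From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry.* Berlin: Springer.

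Braess, D. (1986) *Nonlinear Approximation Theory.* Berlin: Springer.

Bücher, A. and Kojadinovic, I. (2019) A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.*, **32**, 1145–1165.

Cai, L. and Hu, Q. (2024) From sparse to dense functional data: phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

Cao, G., Yang, L. and Todem, D. (2012) Simultaneous inference for the mean function based on dense functional data. *J. Nonparam. Statist.*, **24**, 359–377.

Chernoff, H. (1954) On the distribution of the likelihood ratio. *Ann. Math. Statist.*, **25**, 573–578.

Chui, C.K., Smith, P.W. and Ward, J.D. (1977) On the smoothness of best $L_2$ approximants from nonlinear spline manifolds. *Math. Comp.*, **31**, 17–23.

Cromme, L.J. (1982) Regular $C^1$-parametrizations for exponential sums and splines. *J. Approx. Theory*, **35**, 30–44.

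Degras, D. (2011) Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica*, **21**, 1735–1765.

Drton, M. (2009) Likelihood ratio tests and singularities. *Ann. Statist.*, **37**, 979–1012.

Dümbgen, L. (1993) On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields*, **95**, 125–140.

Feder, P.I. (1975a) On asymptotic distribution theory in segmented regression problems: identified case. *Ann. Statist.*, **3**, 49–83.

Feder, P.I. (1975b) The log likelihood ratio in segmented regression. *Ann. Statist.*, **3**, 84–97.

Gervini, D. (2006) Free-knot spline smoothing for functional data. *J. R. Statist. Soc.* B, **68**, 671–687.

Geyer, C.J. (1994) On the asymptotics of constrained M-estimation. *Ann. Statist.*, **22**, 1993–2010.

Goldman, G., Salman, Y. and Yomdin, Y. (2018) Geometry and singularities of Prony varieties. arXiv:1806.02204.

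Hong, H. and Li, J. (2018) The numerical delta method. *J. Econometrics*, **206**, 379–394.

Mao, W. and Zhao, L.H. (2003) Free-knot polynomial splines with confidence intervals. *J. R. Statist. Soc.* B, **65**, 901–919.

Shen, Y., Han, Q. and Han, F. (2020) On a phase transition in general order spline regression. arXiv:2004.10922.

van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge: Cambridge University Press.
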